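# Certified Watermarks Are Layered: Exact Limits of Decoding with Abstention under Unknown Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A certified decoder for a multi-bit watermark returns part of the message, abstains on the rest, and is rarely wrong. Since the encoder does not know how heavily the text will be edited, a scheme is described by a curve: the fraction of the message it certifies at each attack strength. We determine which curves are possible when the error level tends to zero, however slowly. For every language model and every nested family of noisy token-level attacks, no watermark beats a layered one, which recovers a fixed prefix of the message at each strength. For memoryless models we obtain an exact formula for any number of nested attacks and for any two attacks. For three general attacks, layering can be suboptimal. For the CertMark sampler on an arbitrary model, with positions lost at an unknown rate, the answer is a single linear inequality, attained by sampling chunks at unequal frequencies. These results amount to a source–channel separation theorem for a lossy broadcast problem.

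## 1 Introduction

CertMark (Batorski et al., 2026) splits a message into chunks, uses them to seed a distortion-free sampler, and lets the decoder abstain on any chunk it cannot certify. Its experiments expose a design problem. Wide chunks give the best bit accuracy on lightly edited text, while 2-bit chunks hold up better under heavy editing. The provider must choose before the attack is known. Could narrow chunks, overlapping chunks or a better code certify nearly as much as possible at every attack strength at once?

If the attacker can only erase tokens, this is possible up to a constant factor. Suppose tokens are fair bits, and let each one repeat a message bit masked by the key. When $r\le1$ tokens per message bit survive, the decoder certifies at least a fraction $1-e^{-r}\ge0.63\,r$ of the message with no error. Even an encoder that knew $r$ could not exceed $r$. The scheme works because the decoder chooses which bits to return after seeing the noise. Classical broadcast converses do not apply to such a decoder, since they assume that each receiver's message is fixed in advance.

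We show that any positive amount of substitution noise removes this advantage. Whatever a decoder can certify by luck is essentially contained in a description that depends only on the unedited text and the key, and the edited text nearly determines that description. This holds for all encoders and decoders, regardless of running time.

We prove three groups of results.

i) For every language model and nested family of noisy attacks, every certified watermark is matched by a layered watermark with the same text distribution (Theorems 1 and 2).

ii) For memoryless models, the certifiable fractions have an exact formula for nested attacks and for any two attacks. The optimality of layering does not extend to three general attacks (Theorems 3 and 4).

iii) Under an unknown loss rate, CertMark with unequal chunk frequencies is optimal among all ways of routing the message into its sampler (Theorem 5). If the surviving evidence is unknown within a factor $\Delta$, exactly a factor $1+\ln\Delta$ is lost (Corollary 1).

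## 2 Related Work

**Multi-bit watermarking.** Chunked payloads (Yoo et al., 2024) and error-correcting codes (Qu et al., 2025) are standard tools. Gilani et al. (2026) find the capacity of distortion-free watermarking with i.i.d. next-token distributions. He et al. (2026) and Huang et al. (2026) study optimal error trade-offs. These optimality results concern recovery of the whole message in one setting. Decoding with abstention goes back to Forney (1968). The per-chunk certificate and the contamination model used below come from Batorski et al. (2026).

**Fixed messages at several noise levels.** Superposition coding is optimal for degraded broadcast channels (Cover, 1972; Bergmans, 1973; Gallager, 1974) and for two receivers with nested messages (Körner and Marton, 1977). For erasures, Albanese et al. (1996) characterise how fixed message segments can be prioritised. Our formulas have the same form as theirs, and we use their coding and single-letter arguments. What is new is that the formulas also bind decoders whose output positions depend on the noise and on the message.

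**Graceful degradation.** When receivers need only an approximation of the source, separating compression from layered channel coding is suboptimal in general, and exact regions are rarely known. See Reznic et al. (2006) for squared error, Roozbehani and Polyanskiy (2019) for bit errors, and Sanghavi (2007) and Tan et al. (2016) for partial recovery over erasure channels. The last problem is the closest to ours. To our knowledge, its counterpart for noisy channels has not been solved before.

**Reverse hypercontractivity.** Lemma 2 is a form of an inequality of Mossel et al. (2013). Liu et al. (2020) used such inequalities to prove strong converses. From them we borrow the idea of smoothing with a kernel that does not depend on the codeword.

## 3 Method

| Symbol | Meaning |
|---|---|
| $m\in\{0,1\}^L$, $\kappa$ | message, key |
| $X\in\mathcal X^n$ | encoder output, by default the tokens |
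| $O_j=(O_{j,t})_{t\le n}$ | observation under attack $j\in\{1,\dots,K\}$ |
| $z_j$, $\delta$ | coverage under attack $j$, error level |
| $B$ | bound on the attack's likelihood ratios |
| $h$, $\log$, $\ln$ | binary entropy, base-2 logarithm, natural logarithm |

**Preliminaries.** The message is uniform and independent of the key. An encoder is any randomised map $(m,\kappa)\mapsto X$, with $\mathcal X$ finite. It is *distortion-free* if, for every message, the law of $X$ averaged over the key is the model's law. The model and prompt are fixed, and decoders may use them. Keyed randomness is idealised as truly random. All spaces are standard Borel.

An *attack* replaces each $X_t$ by an observation $O_t\sim W_t(\cdot\mid X_t)$, using independent randomness at each position. It is *$B$-noisy* if there are probability measures $Q_t$ with respect to which $W_t(\cdot\mid x)$ has a density
$$1/B\le w_t(o\mid x)\le B\qquad\text{for all }o,x.$$
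Thus no single observation rules out a token. Attacks $1,\dots,K$ are *nested* if each $O_{j,t}$ can be simulated from $O_{j+1,t}$, so attack 1 is the harshest. All attacks share one observation space.

The basic example is $\mathsf A(\theta,\varepsilon)$. It overwrites each token by a uniform one with probability $\varepsilon>0$, and then marks it as lost with probability $1-\theta$. It is $B$-noisy with $B=\max(1/\varepsilon,|\mathcal X|)$. Such attacks are nested when $\theta_j$ is nondecreasing and $\varepsilon_j$ is nonincreasing. Attacks on independent spans of fixed length are covered by treating a span as one symbol.

A decoder outputs $D(O,\kappa)\in\{0,1,\bot\}^L$. Its *coverage* and *error* are, respectively,
$$\frac1L\sum_i\Pr[D_i=m_i]\qquad\text{and}\qquad \frac1L\sum_i\Pr[D_i=1-m_i].$$
Our upper bounds assume only that the error is at most $\delta$, and they allow a different decoder for each attack. A per-chunk certificate at level $\delta$ implies this condition for any chunk widths.

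Our layered constructions meet a stronger condition. A decoder is *sound at level $\delta$* if the probability of returning any wrong bit is at most $\delta$, for every message and every procedure that produces $O$ from $X$ without the key.

### 3.1 Layered Encoding and Decoding

**Encoder.** Fix a Markov chain $U_0-U_1-\dots-U_K-X$ for one symbol $X$. Cut a prefix of the message into layers $m^1,\dots,m^K$ of $k_1,\dots,k_K$ bits. For each symbol $t\le M$, the key supplies an independent draw $U_{0,t}$. For every possible prefix $b^{1:j}$, it also supplies an independent seed. That seed draws $U_{j,t}(b^{1:j})$ from the law of $U_j$ given $U_{j-1}=U_{j-1,t}(b^{1:j-1})$. The encoder draws $X_t$ from the law of $X$ given $U_K=U_{K,t}(m^{1:K})$. This is superposition coding with a keyed codebook.

**Decoder.** Let $w_l$ be the density of attack $l$, and write $w_l(o\mid U_j)=\mathbb E[w_l(o\mid X)\mid U_j]$. Having accepted $b^{1:j-1}$, the decoder gives each candidate $b^j$ the scores
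$$S_{j,l}=\prod_{t=1}^M\frac{w_l(O_t\mid U_{j,t}(b^{1:j}))}{w_l(O_t\mid U_{j-1,t}(b^{1:j-1}))}.$$
A candidate passes if $\max_l S_{j,l}\ge K^2\,2^{k_j}/\delta$. If exactly one passes, it is accepted. Otherwise the decoder abstains on all remaining bits. Empty layers need no test. The decoder does not need to know which attack occurred.

**Lemma 1 (Layered coding).** *Let the attacks be nested and $B$-noisy. Fix $\gamma,\delta\in(0,1)$ and take $k_j\le(1-\gamma)M\,I(U_j;O_j\mid U_{j-1})$. For every message, the symbols $X_t$ are i.i.d. copies of $X$, and the decoder is sound at level $\delta$. Under attack $j$, it returns the first $j$ layers correctly with probability at least $1-\delta-o(1)$ as $M\to\infty$.*

*Proof.* See Appendix A.

### 3.2 Certification Forces Layering

The converse rests on an inequality with no dependence on the number of tokens.

**Lemma 2 (Smoothing).** *Let $(Y_t,Z_t)_{t\le n}$ be independent pairs and $\alpha\in(0,1)$. Suppose that the conditional law of $Z_t$ given $Y_t$ always dominates $\alpha$ times the law of $Z_t$. Then for every event $E$,*
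$$\mathbb E\ln\frac1{\Pr[Z\in E\mid Y]}\le\frac1\alpha\ln\frac1{\Pr[Z\in E]}.$$

*Proof.* See Appendix B.

A *claim* is a pair $(i,b)$, read as "$m_i=b$". The decoder makes this claim when $D_i=b$.

**Theorem 1 (Rigidity of certificates).** *For every $B\ge1$ there is a function $\omega=\omega(\delta)$, tending to $0$ as $\delta\to0$, with the following property. Take any $n$ and $L$, any encoder, any $B$-noisy attack, and any decoder with coverage $z$ and error at most $\delta$. Then there is a set of claims $T=T(X,\kappa)$ such that:*

1. *on average, the decoder makes at most $\omega L$ claims outside $T$, and at most $\omega L$ claims in $T$ are false;*
2. $H(T\mid\kappa)\ge(z-\omega)L$;
3. $H(T\mid O,\kappa)\le\omega(n+L)$.

*Proof.* See Appendix C.

The set $T$ consists of the claims that the decoder makes with non-negligible probability, given the unedited text and the key. It is fixed before the attack, yet the edited text almost determines it. It therefore behaves like an ordinary message of about $zL$ bits or more.

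**Theorem 2 (Layering is optimal for every model).** *Take any encoder, $K$ nested $B$-noisy attacks, and decoders with error at most $\delta$ and coverages $z_1,\dots,z_K$. For all $\gamma,\delta'>0$ and all large $M$, there is a layered watermark for $ML$ bits in $M$ generations that is sound at level $\delta'$ and has coverage at least*
$$z_j-(K+1)(1+n/L)\,\omega(\delta)-\gamma$$
*under attack $j$, for every $j$. For each message, its generations are independent and have the law of the original text $X$.*

*Proof.* See Appendix D.

The original encoder may use lookahead, adapt to its own output, or bias the model. If it is distortion-free, so is the layered one.

Now let the model emit i.i.d. tokens with law $\mu$, and let each attack act identically at all positions. Call $z\in[0,1]^K$ *achievable at $\rho$ tokens per bit* if some sequence of distortion-free watermarks has $L\to\infty$, $n/L\to\rho$, errors tending to $0$, and coverages at least $z_j-o(1)$.

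**Theorem 3 (Exact region).** *Let the attacks be $B$-noisy. Write $X\sim\mu$ for one token and $O_j$ for its image under attack $j$.*

*(a) For nested attacks, the achievable set is the closure of the set of $z$ such that*
$$z_j\le\rho\sum_{i\le j}I(U_i;O_i\mid U_{i-1}),\qquad j=1,\dots,K,$$
*for some Markov chain $U_1-\dots-U_K=X$, with $U_0$ constant.*

*(b) For two arbitrary attacks, the achievable pairs with $z_1\le z_2$ form the closure of the set of such pairs satisfying*
$$z_1\le\rho I(U;O_1),\qquad z_2\le\rho\min\{I(X;O_2),\ I(U;O_1)+I(X;O_2\mid U)\}$$
*for some $U$. The case $z_2\le z_1$ is symmetric.*

*In both parts the auxiliary variables are independent of the observations given $X$. Every achievable point is attained by layered watermarks that are sound at a vanishing level.*

*Proof.* See Appendix E.

In the language of information theory, separation is optimal for sending uniform bits over these broadcast channels when distortion counts abstentions and errors must vanish. Some restriction on the family of attacks is necessary.

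**Theorem 4 (Three attacks).** *For the uniform model on four tokens, there are three noisy attacks and a value of $\rho$ at which $z=(3/4,1/2,1)$ is achievable. At this $\rho$, no sequence of distortion-free watermarks recovers, under each attack $j$ and with probability tending to one, a fixed set of $z_jL-o(L)$ bits.*

*Proof.* See Appendix F.

### 3.3 The CertMark Sampler

We return to arbitrary autoregressive models. At the first occurrence of a context $c_t$, CertMark seeds a Gumbel-max draw with the context and one message chunk. Replace that chunk by a label $X_t=g(c_t,m)$. Here the *routing code* $g$ is any random map into a finite set, known to the decoder and independent of the message and the sampler's uniforms. This includes chunks of any width, overlapping chunks, parities and error-correcting codes.

Condition on the emitted text. Let it have $n$ scored positions, whose tokens had sampling probabilities $p_1,\dots,p_n\ge p_{\min}>0$. Let $u_t(a)$ be the uniform that label $a$ assigns to the emitted token. In the contamination model of Batorski et al., with rate $\varepsilon\in(0,1)$, these variables are independent given $g$ and $m$. All are uniform except $u_t(X_t)$, which has density
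$$f_t(u)=\varepsilon+(1-\varepsilon)\,p_t^{-1}u^{1/p_t-1}.$$

Suppose also that each position survives independently with an unknown probability $\theta$. The decoder knows $g$, the contexts and the $p_t$, and it sees $u_t(\cdot)$ at surviving positions. For $0<\theta_1<\dots<\theta_K\le1$, define the *evidence* of the text and the *cost* of a coverage vector by
$$\mathcal E=\sum_{t=1}^n\int_0^1f_t\log f_t\,du,\qquad \operatorname{cost}(z)=L\sum_{j=1}^K\frac{z_j-z_{j-1}}{\theta_j},\quad z_0=0.$$

**Theorem 5 (Evidence budget).** *Let $B=\max(1/\varepsilon,1/p_{\min})$.*

*(a) For every routing code and all decoders with error at most $\delta$,*
$$\operatorname{cost}(z)\le\mathcal E+(K+1)\,\omega(\delta)\,(n+L)/\theta_1.$$

*(b) For $\gamma,\delta\in(0,1)$ there is $k_0(\gamma,\delta,B)$ with the following property. Let $z\ne0$ be nondecreasing with $(1+\gamma)\operatorname{cost}(z)\le\mathcal E$, and let $k\ge k_0$ divide every $z_jL$. Use $k$-bit chunks, and select each chunk lying in bits $z_{j-1}L+1,\dots,z_jL$ with probability proportional to $1/\theta_j$. Then a decoder running in time $O(2^k(n+L))$ certifies each chunk at level $\delta$ and has coverage at least $(1-\gamma-\delta)z_j$ whenever $\theta\ge\theta_j$.*

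*Proof.* See Appendix G.

A bit that must be certified at survival rate $\theta$ therefore costs $1/\theta$ bits of evidence, and no routing code lowers this price.

## 4 Consequences

**Setup.** We work in the limit $L\to\infty$, $\delta\to0$, with $n/L$ and $\mathcal E/L$ tending to positive constants. By Theorem 5, a nondecreasing coverage vector is then attainable exactly when
$$\sum_j\frac{z_j-z_{j-1}}{r_j}\le1,\qquad r_j=\theta_j\mathcal E/L. \tag{1}$$
The same condition governs *all* distortion-free watermarks on a memoryless model under $\mathsf A(\theta_j,\varepsilon)$. In that case $\mathcal E=nI(X;O^*)$, where $O^*$ is the output of $\mathsf A(1,\varepsilon)$ on one token $X$ (Appendix H). If the surviving evidence per bit $r$ is known in advance, the best coverage is $\min(r,1)$.

**Corollary 1 (Price of an unknown attack).** *Suppose $\mathcal E\ge L$ and $\Delta>1$. The supremum of the $\beta$ for which one watermark has coverage at least $\beta r$ at every $r\in[1/\Delta,1]$ is*
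$$\frac1{1+\ln\Delta}.$$

**Corollary 2 (Two layers suffice).** *For any prior on $\theta_1,\dots,\theta_K$, the expected coverage is maximised by a scheme with at most two nonempty layers.*

*Proof.* See Appendix H.

**A discontinuity at zero noise.** For fair-bit tokens, $\mathcal E=n(1-h(\varepsilon/2))$ is continuous at $\varepsilon=0$. The optimal $\beta$ is not. At $\varepsilon=0$, the repetition scheme of Section 1 gives $\beta\ge1-1/e$ for every $\Delta$. At every $\varepsilon>0$, the optimum is $1/(1+\ln\Delta)$, which tends to zero as $\Delta$ grows.

## 5 Conclusion

Under nested noisy attacks, a strong certificate reduces partial recovery to layered coding. In this limit, the way to shape CertMark's abstention curve under token loss is to vary the frequencies of wide chunks.

The results have three limitations. Our $\omega(\delta)$ decays only about as fast as $1/\log\log(1/\delta)$, so the converses are asymptotic and give no useful numbers at levels such as $10^{-4}$. The coverage results assume attacks that act independently on aligned positions or spans, which excludes paraphrasing. Finally, the conversion in Theorem 2 uses many generations and need not be efficient.

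## A Proof of Lemma 1

**Text distribution.** For a fixed message, the encoder samples the chain $U_0-\dots-U_K-X$ independently for each $t$.

**Soundness.** The first wrong layer returned must follow a correct prefix. Fix $j$ and a wrong candidate $b^j$ extending $m^{1:j-1}$. Given the true sequence $(U_{j-1,t})_t$, the candidate's variables $U_{j,t}$ are independent of each other, of the text, and of the observation. For every $o$, the Markov property gives
$$\mathbb E[w_l(o\mid U_j)\mid U_{j-1}]=w_l(o\mid U_{j-1}).$$
Each score $S_{j,l}$ of this candidate therefore has mean one. By Markov's inequality and a union bound over $l$, the candidate passes with probability at most $\delta/(K2^{k_j})$. Summing over candidates and layers gives $\delta$.

**Recovery.** Under attack $l\ge j$, the true candidate's $\log S_{j,l}$ is a sum of $M$ bounded i.i.d. terms. Their mean is
$$I(U_j;O_l\mid U_{j-1})\ge I(U_j;O_j\mid U_{j-1}),$$
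by nesting. For a nonempty layer, the expected sum exceeds the logarithm of the threshold by $\Omega(M)$. The true candidate thus passes with probability $1-o(1)$. If the true candidates pass and none of the wrong candidates above does, the first $l$ layers are returned. ∎

## B Proof of Lemma 2

We prove, for every bounded $f\ge0$, that
$$\mathbb E\ln\mathbb E[f(Z)\mid Y]\ge\ln\|f\|_\alpha,\qquad \|f\|_\alpha=(\mathbb Ef(Z)^\alpha)^{1/\alpha}. \tag{2}$$
Taking $f=\mathbf 1_E$ gives the lemma.

**A scalar inequality.** For $u\ge0$, put $v=\alpha+(1-\alpha)u$. Then
$$\ln v\ge\frac{u^\alpha-1}\alpha-\alpha(u-1). \tag{3}$$
Indeed, the difference of the two sides and its derivative vanish at $u=1$. Its second derivative is $(1-\alpha)u^{\alpha-2}-(1-\alpha)^2/v^2$. This is nonnegative because $v\ge(1-\alpha)u$ and $v\ge u^{1-\alpha}$.

**One coordinate.** The case $\mathbb Ef(Z)=0$ is trivial, so scale to $\mathbb Ef(Z)=1$. Let $\nu$ be the law of $Z$. The kernel from $Y$ to $Z$ equals $\alpha\nu+(1-\alpha)P$, where $P$ is a Markov kernel that also maps the law of $Y$ to $\nu$. Put $u=Pf(Y)$. Then $\mathbb Eu=1$, and Jensen's inequality gives $\mathbb Eu^\alpha\ge\mathbb Ef^\alpha$. By (3), the left side of (2) is at least
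$$(\mathbb Ef^\alpha-1)/\alpha\ge\ln\|f\|_\alpha.$$

**Induction.** Let $P_n$ be the kernel from $Y_n$ to $Z_n$, and let $F(z_n)=\|f(\cdot,z_n)\|_\alpha$. Condition on $Y_n$ and apply (2) to the first $n-1$ coordinates. The resulting lower bound is
$$\ln\Big\|\int f(\cdot,z_n)\,P_n(Y_n,dz_n)\Big\|_\alpha\ge\ln P_nF(Y_n),$$
by the reverse Minkowski inequality for $\alpha<1$. The one-coordinate case gives $\mathbb E\ln P_nF(Y_n)\ge\ln\|F\|_\alpha=\ln\|f\|_\alpha$. ∎

## C Proof of Theorem 1

For an integer $N\ge4B$, put
$$\eta=\frac1N,\qquad\alpha=\frac\eta B,\qquad R=\frac2{\alpha\eta},\qquad\omega_N=2h(2\eta)+\eta\log(6B^2).$$
We prove the theorem with $\omega=\omega_N$ whenever
$$\delta\le N^{-1-R^N}. \tag{4}$$
For $\delta>0$, take the largest $N$ satisfying (4). It tends to infinity as $\delta\to0$, so $\omega\to0$. If there is no such $N$, take $\omega=1$ and $T=\varnothing$.

**Step 1: hold back a little noise.** The function $w_t^+=(w_t-\eta)/(1-\eta)$ is a positive density with respect to $Q_t$, bounded by $2B$. Draw $O_t^+$ with density $w_t^+(\cdot\mid X_t)$. Set $O_t=O_t^+$ with probability $1-\eta$, and otherwise draw $O_t$ afresh from $Q_t$. This realises the original attack.

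The kernel from $O_t^+$ to $O_t$ does not depend on $X$. It dominates $\eta Q_t\ge\alpha W_t(\cdot\mid X_t)$. Lemma 2 therefore applies to $(O^+,O)$ conditionally on $(X,\kappa)$.

**Step 2: estimate how likely each claim is.** For a claim $c=(i,b)$, define the $[0,\infty]$-valued variables
$$\Lambda_c=-\ln\Pr[D_i=b\mid X,\kappa],\qquad\hat\Lambda_c=-\ln\Pr[D_i=b\mid O^+,\kappa].$$
Adding $X$ to the conditioning does not change $\hat\Lambda_c$. Lemma 2 and the tower property give
$$\mathbb E[\hat\Lambda_c\mid X,\kappa]\le\Lambda_c/\alpha,\qquad\mathbb E[e^{-\hat\Lambda_c}\mid X,\kappa]=e^{-\Lambda_c}. \tag{5}$$

**Step 3: choose a threshold with few claims near it.** The $N$ intervals $(R^s\ln N,\,R^{s+1}\ln N]$, for $0\le s<N$, are disjoint. One of them, say $(\lambda,R\lambda]$, therefore satisfies
$$\frac1{2L}\sum_c\Pr[\lambda<\Lambda_c\le R\lambda]\le\eta. \tag{6}$$
Note that $e^{-\lambda}\le\eta$, and that $e^\lambda\delta\le\eta$ by (4). Define
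$$T=\{c:\Lambda_c\le\lambda\},\qquad\hat T=\{c:\hat\Lambda_c\le R\lambda/2\}.$$
The first set is a function of $(X,\kappa)$, and the second is a function of $(O^+,\kappa)$.

Condition on $(X,\kappa)$ and apply Markov's inequality to (5):

- If $\Lambda_c\le\lambda$, then $c\notin\hat T$ with probability at most $2/(\alpha R)=\eta$.
- If $\Lambda_c>R\lambda$, then $c\in\hat T$ with probability at most $e^{-R\lambda/2}\le\eta$.

Together with (6), this shows that $T$ and $\hat T$ disagree on an average claim with probability at most $2\eta\le1/2$. Fano's inequality for each claim and concavity of $h$ give
$$H(T\mid O^+,\kappa)\le2L\,h(2\eta). \tag{7}$$

**Step 4: restore the noise.** Consider the reference law in which $O^+\sim\bigotimes_tQ_t$ and $O$ is generated from $O^+$ as in Step 1. Under this law, $O$ also has law $\bigotimes_tQ_t$. The true conditional law of $O^+$ given $(O,X,\kappa)$ has density
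$$\prod_t\frac{w_t^+(O_t^+\mid X_t)}{w_t(O_t\mid X_t)}$$
with respect to the reference conditional law of $O^+$ given $O$. The reference does not depend on $X$, so the expected logarithm of this density bounds $I(X;O^+\mid O,\kappa)$ from above.

A factor is at most $1/(1-\eta)$ if its position was not redrawn, and at most $2B^2$ otherwise. Hence
$$I(X;O^+\mid O,\kappa)\le n\Big[(1-\eta)\log\frac1{1-\eta}+\eta\log(2B^2)\Big]\le n\eta\log(6B^2).$$
Since $T$ is a function of $(X,\kappa)$,
$$H(T\mid O,\kappa)\le H(T\mid O^+,\kappa)+I(X;O^+\mid O,\kappa).$$
With (7), this proves part 3.

**Step 5: compare $T$ with the message.** Given $(X,\kappa)$, the observation is independent of $m$. So even given $(X,\kappa,m)$, claim $c$ is made with probability $e^{-\Lambda_c}$.

For $c\notin T$, this probability is at most $\eta$. On average, the decoder thus makes at most $2\eta L$ claims outside $T$, and at most $\eta L$ true claims outside $T$. For $c\in T$, the probability is at least $e^{-\lambda}$. The expected number of false claims in $T$ is therefore at most $e^\lambda\delta L\le\eta L$. This proves part 1. It also shows that $T$ contains at least $(z-\eta)L$ true claims on average.

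Set $\tilde m_i=b$ if $(i,b)$ is the only claim about bit $i$ in $T$, and $\tilde m_i=\bot$ otherwise. Averaged over $i$, this estimate is correct with probability at least $z-2\eta$ and wrong with probability at most $\eta$. Moreover,
$$H(m_i\mid\tilde m_i)\le\Pr[\tilde m_i=\bot]+h(\Pr[\tilde m_i=1-m_i]).$$
Summing and using concavity of $h$, we obtain
$$H(T\mid\kappa)\ge L-H(m\mid T,\kappa)\ge(z-2\eta-h(\eta))L\ge(z-\omega_N)L.$$
This proves part 2. ∎

## D Proof of Theorem 2

Apply Theorem 1 to attack $j$ to obtain $T_j$. Put
$$A_j=(\kappa,T_1,\dots,T_j),\qquad A_0=\kappa,\qquad s=(K+1)\omega(n+L).$$
Part 3 gives $I(T_i;O_i\mid A_{i-1})\ge H(T_i\mid A_{i-1})-\omega(n+L)$. Summing and using part 2, we get
$$\sum_{i\le j}I(T_i;O_i\mid A_{i-1})\ge H(T_1,\dots,T_j\mid\kappa)-K\omega(n+L)\ge z_jL-s. \tag{8}$$
This inequality does not use nesting.

Now treat a whole generation as one symbol. The attacks on this symbol are nested and $B^n$-noisy. The sequence $A_0-\dots-A_K-X$ is a Markov chain, because each $A_j$ determines its predecessors. Apply Lemma 1 with $U_j=A_j$ and sufficiently small parameters, trimming the layers if their total length exceeds $ML$. The coverage bound follows from (8). ∎

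## E Proof of Theorem 3

**Converse for nested attacks.** Realise the attacks as a chain $X_t\to O_{K,t}\to\dots\to O_{1,t}$, independently at each position. Let $U_{0,t}$ be constant, and for $j\ge1$ put
$$U_{j,t}=(A_j,O_{1,<t},\dots,O_{j,<t}).$$
These variables are nested in $j$. Because $A_K$ is a function of $(X,\kappa)$, they are independent of the observations at position $t$ given $X_t$. This is the point at which $T_j$ must not depend on the noise.

For $i<j$, the variables $O_{i,<t}$ are produced from $O_{j,<t}$ by independent noise. Adding them to the conditioning therefore changes nothing, and
$$I(T_j;O_j\mid A_{j-1})=\sum_tI(T_j;O_{j,t}\mid A_{j-1},O_{1,<t},\dots,O_{j,<t})\le\sum_tI(U_{j,t};O_{j,t}\mid U_{j-1,t}).$$
With (8), this gives
$$z_jL\le\sum_{i\le j}\sum_tI(U_{i,t};O_{i,t}\mid U_{i-1,t})+s. \tag{9}$$
So far the channels may vary with $t$, and $X$ may have any law.

In the memoryless setting, let $J$ be an independent uniform position and put $U_j=(J,U_{j,J})$ for $j\ge1$. Then $X_J\sim\mu$, and the inner sum in (9) is at most $nI(U_i;O_{i,J}\mid U_{i-1})$. Replacing $U_K$ by $X_J$ can only increase the last term. Since $s=o(L)$, the converse of (a) follows.

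**Converse for two attacks.** Take the two attacks to be independent given $X$. Apply (8) to the pair, and also to attack 2 alone. This gives
$$z_1L\le I(A_1;O_1)+s,\qquad z_2L\le I(A_1;O_1)+I(X;O_2\mid A_1)+s,$$
$$z_2L\le I(X;O_2)+s\le\sum_tI(X_t;O_{2,t})+s.$$
Put $U_t=(A_1,O_{1,<t},O_{2,>t})$, which is independent of $(O_{1,t},O_{2,t})$ given $X_t$. The chain rule yields
$$I(A_1;O_1)\le\sum_t\big[I(U_t;O_{1,t})-I(O_{2,>t};O_{1,t}\mid A_1,O_{1,<t})\big],$$
$$I(X;O_2\mid A_1)\le\sum_t\big[I(X_t;O_{2,t}\mid U_t)+I(O_{1,<t};O_{2,t}\mid A_1,O_{2,>t})\big].$$
The sums of the two correction terms are equal (Csiszár's identity), since both expand to
$$\sum_{t<t'}I(O_{1,t};O_{2,t'}\mid A_1,O_{1,<t},O_{2,>t'}).$$
Drop the correction to bound $z_1$, and add the two inequalities to bound $z_2$. Taking $U=(J,U_J)$ proves the converse of (b).

**Achievability.** Part (a) follows from Lemma 1 with $M=n$, letting $\gamma$ and $\delta$ tend to zero slowly.

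For (b), put $R_1=\min\{\rho I(U;O_1),z_2\}\ge z_1$ and $R_2=z_2-R_1$. Use the encoder of Section 3.1 with $U_1=U$, $U_2=X$ and $k_j=\lfloor(1-\gamma)R_jL\rfloor$. Under attack 1, the one-layer test of Lemma 1 recovers the first layer.

For attack 2, write $w_2(o)=\mathbb E\,w_2(o\mid X)$. Accept $b=(b^1,b^2)$ if it is the unique pair with
$$\prod_t\frac{w_2(O_t\mid X_t(b))}{w_2(O_t)}\ge\frac{2^{k_1+k_2}}\delta,\qquad\prod_t\frac{w_2(O_t\mid X_t(b))}{w_2(O_t\mid U_t(b^1))}\ge\frac{2^{k_2}}\delta.$$
Omit a test if its exponent of 2 is zero. We have $R_1+R_2\le\rho I(X;O_2)$ and $R_2\le\rho I(X;O_2\mid U)$, so the true pair passes with probability $1-o(1)$.

Under any edit made without the key, the first product has mean one when $b^1$ is wrong. The second has mean one when only $b^2$ is wrong. Running both decoders and returning the longer answer is therefore sound at level $3\delta$. Let $\gamma,\delta\to0$ slowly. In both parts, a diagonal argument gives the closure. ∎

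## F Proof of Theorem 4

Write a token as $(a,b)\in\{0,1\}^2$, and let
$$\phi_1(a,b)=(a,ab),\qquad\phi_2(a,b)=b,\qquad\phi_3(a,b)=(a,b).$$
Attack $j$ replaces the token by a uniform one with probability $\varepsilon$ and then reveals $\phi_j$. The example uses the fact that $\phi_1$ and $\phi_2$ are dependent but have no common part in the sense of Gács and Körner (1973).

**Achievability.** Write the message, masked by a keyed pad, into $n_0=L/2$ tokens. For each $j$, apply $\phi_j$ to these tokens and compute a keyed random hash of the result, of length $\lceil n_0(h(2\varepsilon)+5\varepsilon)\rceil$. Append the three hashes using a one-layer code with $U_1=X$ and rate $1/2$. The scheme is distortion-free and uses $\rho(\varepsilon)$ tokens per bit, where $\rho(\varepsilon)\to1/2$ as $\varepsilon\to0$.

For small $\varepsilon$ we have $I(X;O_j)>1/2$, so Lemma 1 recovers the hashes under each attack. With probability $1-o(1)$, the clean $\phi_j$-sequence lies within Hamming distance $2\varepsilon n_0$ of the observed one. This ball has at most $2^{n_0(h(2\varepsilon)+4\varepsilon)}$ elements, so the hash identifies the sequence with probability $1-o(1)$. Since $\phi_1$ always reveals $a$ and reveals $b$ half of the time, the coverages tend to $(3/4,1/2,1)$.

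**Fixed sets fail.** Suppose fixed sets achieved this point at $\rho(\varepsilon)$ for arbitrarily small $\varepsilon$. Take a diagonal sequence of schemes with $L=2n-o(n)$ and vanishing failure probabilities. Let $G$ consist of the message bits common to the first two sets. There are at least $n/2-o(n)$ of them. Attack $j$ can be simulated from $\phi_j(X)$, so Fano's inequality gives
$$H(G\mid\phi_j(X),\kappa)=o(n)\quad(j=1,2),\qquad H(X\mid\kappa)\ge2n-o(n).$$

For a uniform position $J$, put $\bar X=X_J$ and $U=(J,\kappa,G,X_{<J})$. Then $\bar X$ is uniform and
$$nH(\bar X\mid U)=H(X\mid G,\kappa)\le\tfrac32n+o(n). \tag{10}$$
For $j=1,2$, we also have
$$nH(\bar X\mid\phi_j(\bar X),U)\ge H(X\mid\phi_j(X),G,\kappa)\ge2n-nH(\phi_j(\bar X))-o(n).$$
Hence $I(U;\bar X\mid\phi_j(\bar X))\to0$.

Let $\pi$ be the conditional law of $\bar X$ given $U$, and pass to a subsequence along which $\pi$ converges in distribution. The last mutual information is the expectation of a continuous nonnegative function of $\pi$. That function vanishes exactly when $\pi$ is constant on each fibre of $\phi_j$. In the limit, therefore,
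$$\pi(00)=\pi(01),\qquad\pi(00)=\pi(10),\qquad\pi(01)=\pi(11)$$
almost surely. So $H(\bar X\mid U)\to2$, contradicting (10). ∎

## G Proof of Theorem 5

**The observation model.** We check that the calculation of Batorski et al. holds for every routing code. Fix $g$ and $m$. Each sampling step reads fresh uniforms. Given the past, a token of probability $p$ is emitted with its uniform at most $u$ with probability
$$\int_0^uv^{(1-p)/p}\,dv=p\,u^{1/p}.$$
Multiplying over steps shows that the text is independent of $(g,m)$. It also shows that, given the text, the variables $u_t(X_t)$ are independent with densities $p_t^{-1}u^{1/p_t-1}$. The encoder never reads the other labels at these contexts, so their values are independent uniforms. Contamination then gives the densities $f_t$.

**Converse.** Let $O_t^*=u_t(\cdot)$ be the observation before loss. Given $X_t=x$, it has density $f_t(u_t(x))\in[1/B,B]$ with respect to the uniform law. The attacks are therefore nested and $B$-noisy, and (9) applies with $\kappa=g$. Put
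$$E_i=\sum_tI(U_{i,t};O_t^*\mid U_{i-1,t}).$$
Survival at position $t$ is independent of $(U_{K,t},O_t^*)$, so (9) becomes
$$z_jL\le\sum_{i\le j}\theta_iE_i+s. \tag{11}$$
Mutual information is at most the average divergence from the uniform law. With the chain rule, this gives
$$\sum_iE_i\le\sum_tI(X_t;O_t^*)\le\mathcal E.$$
Multiply (11) by $1/\theta_j-1/\theta_{j+1}\ge0$, where $1/\theta_{K+1}=0$, and sum over $j$. The result is $\operatorname{cost}(z)\le\sum_iE_i+s/\theta_1$, which proves (a).

**Achievability.** Each context selects a given chunk of layer $j$ with probability $\pi=k/(\theta_j\operatorname{cost}(z))$. These probabilities sum to one over all chunks. Score a candidate $a$ by $\sum_t\log f_t(u_t(a))$, summed over the chunk's surviving positions. This is CertMark's robust score. Return the best candidate if its score is at least $k+\log(1/\delta)$.

For a wrong candidate, $\mathbb E\,2^{\text{score}}=1$. So the probability that any wrong candidate passes is at most $\delta$.

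For $\theta\ge\theta_j$, the true score is a sum of independent terms with total mean
$$\bar S=\theta\pi\mathcal E\ge(1+\gamma)k.$$
On $[1/B,B]$ we have $f\log^2f\le C_B\,(f\log f-(f-1)\log e)$ for some constant $C_B$, because both sides vanish only at $f=1$, and exactly to second order. Integrating shows that the variance of the true score is at most $C_B\bar S$.

If $k\ge2\log(1/\delta)/\gamma$, the threshold lies at least $\gamma\bar S/4$ below the mean. By Chebyshev's inequality, the true candidate then fails with probability at most $16C_B/(\gamma^2k)$. This is at most $\gamma$ for large $k$. Each chunk in the first $j$ layers is thus returned correctly with probability at least $1-\gamma-\delta$. Each position updates $2^k$ scores, which gives the running time. ∎

## H Proofs for Section 4

**Condition (1) for memoryless models.** In Theorem 3(a), we have $I(U_i;O_i\mid U_{i-1})=\theta_iI(U_i;O^*\mid U_{i-1})$, and the mutual informations on the right sum to $I(X;O^*)$. The summation after (11) then gives (1). Conversely, take $V\in\{1,\dots,K\}$ independent of $X$. For $j<K$, let $U_j$ reveal $V$, and also reveal $X$ when $V\le j$. Then
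$$I(U_j;O_j\mid U_{j-1})=\theta_j\Pr[V=j]\,I(X;O^*).$$
Under (1), we can choose $\Pr[V=j]\ge(z_j-z_{j-1})/r_j$ for all $j$, which achieves $z$.

**Corollary 1.** Take the grid $r_j=\Delta^{(j-K)/(K-1)}$ and $z_j=\beta r_j$. Condition (1) becomes
$$\beta\big[1+(K-1)(1-\Delta^{-1/(K-1)})\big]\le1.$$
The bracket tends to $1+\ln\Delta$ as $K\to\infty$, which proves the upper bound. A decoder can discard positions, so coverage attained at a grid point is also attained at every larger $r$. Between grid points this loses at most a factor $\Delta^{1/(K-1)}$, which tends to one. This proves the lower bound.

**Corollary 2.** By discarding positions, we may assume that $z$ is nondecreasing. The expected coverage is linear in the increments $d_j=z_j-z_{j-1}\ge0$. The only other constraints are $\sum_jd_j\le1$ and $\sum_jd_j/r_j\le1$. An optimal vertex of this polytope has at most two nonzero coordinates. ∎
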